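\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\Pc}{\mathcal P}
\newcommand{\K}{\mathcal K}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Sc}{\mathcal S}
\newcommand{\DB}{\mathscr B}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Fq}{\breve F}
\newcommand{\Gq}{\breve G}
\newcommand{\Hq}{\breve H}
\newcommand{\Qq}{\breve Q}
\newcommand{\Mq}{\breve{\mathcal M}}
\newcommand{\cx}{\preceq_{\mathrm{cx}}}
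\DeclareMathOperator{\hull}{hull}

\title{Intersections of Bregman--Wasserstein balls\\ and the tightest risk bounds they can give}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which ambiguity sets can be built from Bregman--Wasserstein balls, and how tight the resulting risk bounds can be when generators, references and radii are chosen freely, subject to covering a class of plausible models. On the real line, the intersection of all covering balls consists of the distributions that lie, in convex order, between a quantile average of the models and their mixture with the same weights. Intersections of balls are characterized by a closure property that involves two models at a time. For a given distortion riskmetric, one ball does as well as any intersection, and we obtain a formula for the optimal bound. For Value-at-Risk, the choice of the ball reduces to a problem in two real variables. As the disagreement $\delta$ between the models vanishes, the narrowest Value-at-Risk interval is $\sqrt2$ times the range of the model values, whereas every fixed regular generator gives a width of order $\delta^{2/3}$. This loss can disappear when the balls are placed on $d\geq2$ risk factors: for $m\geq2$ models given by equally many scenarios, the intersection reduces to their mixtures for almost every position of the scenarios if and only if $m<d$.
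\end{abstract}

\section{Introduction}

Let $\Pc$ be a class of loss distributions that are regarded as plausible, and let $H_g$ be a distortion riskmetric. We consider the problem
\begin{equation}\label{eq:design}
\inf_{\phi,F,\ep}\ \sup\big\{H_g(G):\DB_\phi(G,F)\leq\ep\big\}
\quad\text{s.t.}\quad \DB_\phi(G,F)\leq\ep\ \text{ for all }G\in\Pc,
\end{equation}
and its analogue for intersections of balls. Here $\DB_\phi$ is the Bregman--Wasserstein divergence with generator $\phi$. The value of \eqref{eq:design} is the smallest capital requirement that such a ball can justify without excluding a plausible model.

The inner supremum is solved by \citet{LVB}, who also treat intersections of balls. Their motivation is that a well-chosen generator, or a combination of generators, should describe model uncertainty better than the $2$-Wasserstein distance. In their application, generators and references are fixed in advance, and the radii are increased until given candidate models are covered. They observe that the resulting Wasserstein ball contains many distributions that nobody finds plausible. This raises three questions. Which of these additional distributions are unavoidable? Which generator should be used? How much can be gained by intersecting balls?

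Two lines of research are close to these questions. The first evaluates the worst case over a given set. For single balls, see \citet{BPV}, \citet{PV}, \citet{TP}, \citet{JZZ} and \citet{LWW}; for expected losses over intersections, see \citet{REMK} and \citet{SSPK}. The second concerns the choice of the set. \citet{KSS} study which models belong to $f$-divergence balls, and \citet{BKZM} and \citet{OFZL} learn a parametric transport cost from data. We know of no earlier description of the sets that Bregman--Wasserstein balls can express, and of no solution to \eqref{eq:design}.

Our first contribution is such a description on the real line. Models are commonly combined by averaging their distribution functions or by averaging their quantile functions \citep{LGW}. We show that the intersection of all balls containing $\Pc$ consists exactly of the distributions lying in convex order between these two averages, formed with the same weights (Theorem~\ref{thm:hull}). Moreover, a closed and bounded set is an intersection of balls if and only if it contains all such distributions for every \emph{pair} of its members (Theorem~\ref{thm:axiom}). This characterization does not mention generators or transport.

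Our second contribution is the solution of \eqref{eq:design}. For a given riskmetric, intersections do not improve on the infimum over single balls, and this infimum is expressed through least concave majorants (Theorem~\ref{thm:design}). For Value-at-Risk, it is approached by smoothed absolute-value generators, and only two real parameters need to be optimized (Proposition~\ref{prop:VaR}). When the models disagree by a small amount $\delta$, optimizing the generator improves the order of the bounds from $\delta^{2/3}$ to $\delta$. However, no system of balls reproduces the range of the model values: the narrowest interval is asymptotically $\sqrt2$ times as wide, whatever the level and the number of models (Theorem~\ref{thm:sqrt2}).

Our third contribution shows that this limitation depends on the dimension. Suppose that the balls are placed on the joint distribution of $d$ risk factors, and that each of $m$ models is given by $N$ scenarios. If $m<d$, then for almost every position of the scenarios the intersection of all covering balls contains only the mixtures of the models. If $m\geq d$, this fails on an open set of positions (Theorem~\ref{thm:threshold}). In the first case, finitely many balls bound the Value-at-Risk of any given continuous loss with arbitrarily small excess. The proof uses ham sandwich cuts to show that a certain martingale cannot move.

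For the eight insurance models considered by \citet{LVB}, a single ball covering all of them gives an upper bound of about $33.8$ on $\mathrm{VaR}_{0.995}$. Their covering Wasserstein ball gives $48.26$, and the largest model value is $30.79$.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:hull} characterizes intersections of balls, and Section~\ref{sec:bounds} derives the tightest bounds. Section~\ref{sec:multi} deals with several risk factors, and Section~\ref{sec:appl} with the insurance example. The proofs are collected in the appendix.

\section{Preliminaries}\label{sec:prelim}

Let $\M$ be the set of distributions on $\R$ with finite second moment. For $G\in\M$, write $\Gq$ and $\Gq_+$ for the left- and right-continuous quantile functions, and put $I_G(u):=\int_0^u\Gq(v)\dd v$. Let $\Mq$ be the cone of non-decreasing functions in $L^2(0,1)$, and let $\langle\cdot,\cdot\rangle$ be the inner product of that space. We write $G\cx H$ if $\int f\dd G\leq\int f\dd H$ for all convex $f$; it suffices to test Lipschitz $f$. It is classical \citep[Section~3.A]{SS} that
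\begin{equation}\label{eq:cx}
\begin{aligned}
G\cx H&\iff I_G\geq I_H\ \text{ and }\ I_G(1)=I_H(1)\\
&\iff\langle k,\Gq\rangle\leq\langle k,\Hq\rangle\ \text{ for all }k\in\Mq .
\end{aligned}
\end{equation}

A \emph{model class} is a nonempty, weakly closed set $\Pc\subseteq\M$ with bounded second moments, for instance a finite set. It is weakly compact. On it, weak convergence is metrized by $W_1(G,H)=\int_0^1|\Gq-\Hq|\dd u=\int_\R|G-H|\dd x$, and $\|I_G-I_H\|_\infty\leq W_1(G,H)$. Let $\Delta(\Pc)$ be the set of Borel probability measures on $\Pc$, which we call weights. For $\tau\in\Delta(\Pc)$, the \emph{mixture} $M_\tau$ and the \emph{quantile average} $Q_\tau$ are given by
\[
M_\tau(x):=\int G(x)\,\tau(\mathrm dG),\qquad \Qq_\tau(u):=\int\Gq(u)\,\tau(\mathrm dG).
\]
We use the standard formula
\begin{equation}\label{eq:legendre}
I_G(u)=\max_{\theta\in\R}\Big\{u\theta-\int(\theta-x)_+\,G(\mathrm dx)\Big\},\qquad0<u<1,
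\end{equation}
which implies $Q_\tau\cx M_\tau$. Also, $I_G(u)$ is the minimum of $\E[Y\xi]$, where $Y\sim G$, over random variables $0\leq\xi\leq1$ with mean $u$. Hence, if $\tau$ puts weights $t_1,\dots,t_m$ on $G_1,\dots,G_m$, then
\begin{equation}\label{eq:infconv}
I_{M_\tau}(u)=\min\Big\{\sum_it_iI_{G_i}(v_i):\ v_i\in[0,1],\ \sum_it_iv_i=u\Big\}.
\end{equation}
Define
\[
\Sc(\tau):=\{H\in\M:\ Q_\tau\cx H\cx M_\tau\}.
\]
By \eqref{eq:cx}, the map $H\mapsto I_H$ identifies $\Sc(\tau)$ with the set of all convex functions between $I_{M_\tau}$ and $I_{Q_\tau}$.

A generator is a strictly convex, continuously differentiable function $\phi$ on an open interval $J$. Put $B_\phi(y,x):=\phi(y)-\phi(x)-\phi'(x)(y-x)$, with $B_\phi(y,x):=\infty$ for $y\notin J$. For $F\in\M$ concentrated on $J$, the Bregman--Wasserstein divergence is
\[
\DB_\phi(G,F):=\int_0^1B_\phi\big(\Gq(u),\Fq(u)\big)\dd u .
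\]
We call $\phi$ \emph{regular} if $J=\R$ and, for some $0<c\leq L<\infty$,
\begin{equation}\label{eq:regular}
c|x-y|^2\leq\big(\phi'(x)-\phi'(y)\big)\cdot(x-y)\leq L|x-y|^2\qquad\text{for all }x,y.
\end{equation}
A \emph{ball} is a set $\{G\in\M:\DB_\phi(G,F)\leq\ep\}$ with $\phi$ regular, $F\in\M$ and $\ep>0$. Theorem~\ref{thm:hull} will show that other generators add nothing. Every ball is a model class, by \eqref{eq:regular} and Fatou's lemma. With $k=\phi'(\Fq)$ and $\phi^*$ the convex conjugate,
\begin{equation}\label{eq:D}
\DB_\phi(G,F)=D_{\phi,k}(G)+\int_0^1\phi^*(k)\dd u,\qquad D_{\phi,k}(G):=\int\phi\dd G-\langle k,\Gq\rangle .
\end{equation}
As $F$ ranges over $\M$, the function $k$ ranges over $\Mq$. Let $\Dc$ be the set of all $D_{\phi,k}$ with $\phi$ regular and $k\in\Mq$. It is closed under sums and positive multiples, and the balls are exactly the sets $\{D\leq r\}$ with $D\in\Dc$ and $r>\min D$. The intersection of all balls containing $\Pc$ is therefore
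\[
\hull(\Pc)=\Big\{H\in\M:\ D(H)\leq\sup_{\Pc}D\ \text{ for all }D\in\Dc\Big\}.
\]

Throughout, $g:[0,1]\to\R$ is upper semicontinuous and of bounded variation, $g(0)=0$, and $|g(s)|+|g(1-s)-g(1)|=O(s^\nu)$ as $s\downarrow0$ for some $\nu>1/2$. The distortion riskmetric is
\[
H_g(G):=\int_{-\infty}^0\big(g(1-G(x))-g(1)\big)\dd x+\int_0^\infty g(1-G(x))\dd x .
\]
Let $\Hc$ be the set of concave, absolutely continuous $h$ on $[0,1]$ with $h(0)=0$ and $h'\in L^2(0,1)$. For such $h$, we have $H_h(G)=\int_0^1h'(1-u)\Gq(u)\dd u$, which is non-decreasing in convex order. We use two results of \citet[Theorem~3.1 and Appendix~C, with $p=2$]{LVB}.
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item $H_g$ is finite on $\M$, affine in the quantile function, and upper semicontinuous on every model class.
\item For $h\in\Hc$, the least concave majorant $\overline{g+h}$ belongs to $\Hc$ and agrees with $g+h$ at $1$. For a ball $\mathbb B$ with parameters $\phi,F,\ep$, put $k=\phi'(\Fq)$, $h_\lambda(s)=\lambda\int_{1-s}^1k\dd u$ and $\bar k_\lambda(u)=\lambda^{-1}(\overline{g+h_\lambda})'(1-u)$. Then
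\[
\sup_{\mathbb B}H_g=\inf_{\lambda>0}\lambda\Big\{\ep+\int_0^1\big(\phi^*(\bar k_\lambda)-\phi^*(k)\big)\dd u\Big\}.
\]
\end{enumerate}
They also show that passing to the upper semicontinuous envelope of $g$ does not change the supremum over a ball. Upper semicontinuity is thus no restriction in \eqref{eq:design}.

\section{Intersections of Bregman--Wasserstein balls}\label{sec:hull}

We first identify the distributions that no covering ball can exclude.

\begin{theorem}[The hull of a model class]\label{thm:hull}
For every model class $\Pc$,
\[
\hull(\Pc)=\big\{H\in\M:\ Q_\tau\cx H\cx M_\tau\ \text{ for some }\tau\in\Delta(\Pc)\big\}.
\]
Moreover, every $H\in\hull(\Pc)$ satisfies $\DB_\phi(H,F)\leq\sup_{G\in\Pc}\DB_\phi(G,F)$ for every generator $\phi$, regular or not, and every reference $F$.
\end{theorem}

The second statement covers, for instance, $\phi(x)=-\log x$ and $\phi(x)=e^x$. The next result decides whether a given set can be written as an intersection of balls.

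\begin{theorem}[Characterization of intersections]\label{thm:axiom}
For a nonempty set $\K\subseteq\M$, the following are equivalent.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\K$ is the intersection of a nonempty family of balls.
\item $\K$ is weakly closed, has bounded second moments, and contains $\Sc(\tau)$ whenever $\tau$ is supported on two members of $\K$.
\end{enumerate}
\end{theorem}

The reduction to two members is the delicate part, as there is no evident way to build an element of $\Sc(\tau)$ by adding the models one at a time. Instead, we take a member of $\K$ that is closest to the target among those below it in convex order. We then move it closer by a cycle of two-model operations with small weights.

Theorem~\ref{thm:hull} also tells us when two parties are certain to have a consensus model, whichever balls they choose around their plausible models.

\begin{corollary}[Consensus]\label{cor:consensus}
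Let $\Pc_1$ and $\Pc_2$ be model classes. Every ball containing $\Pc_1$ meets every ball containing $\Pc_2$ if and only if there exist $\tau_i\in\Delta(\Pc_i)$ with $Q_{\tau_1}\cx M_{\tau_2}$ and $Q_{\tau_2}\cx M_{\tau_1}$.
\end{corollary}

\begin{remark}[Relation to earlier work]
Decomposition \eqref{eq:D} is known; see \citet{KRW}. The description of convex order through maximal covariances, which extends \eqref{eq:cx} to $\R^d$, is due to \citet{Carlier} and \citet{WZ}. The lower dispersion of the quantile average is discussed by \citet{LGW}. \citet{KMS} and \citet{AU} study extreme points and linear problems under given one- and two-sided convex-order constraints. Theorems~\ref{thm:hull} and~\ref{thm:axiom} show that a particular family of two-sided constraints describes exactly what Bregman--Wasserstein balls can express.
\end{remark}

\section{Tightest bounds}\label{sec:bounds}

We state the results for upper bounds. Lower bounds are obtained by changing the sign of the riskmetric.

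\subsection{General distortion riskmetrics}

By Theorem~\ref{thm:hull}, no intersection of covering balls gives a bound below
\[
U_g(\Pc):=\max_{H\in\hull(\Pc)}H_g(H).
\]
The maximum exists by (R1).

\begin{theorem}[Solution to problem \eqref{eq:design}]\label{thm:design}
For every model class $\Pc$,
\[
\inf_{\text{balls }\mathbb B\supseteq\Pc}\ \sup_{\mathbb B}H_g\;=\;U_g(\Pc)\;=\;\inf_{h\in\Hc}\ \sup_{\tau\in\Delta(\Pc)}\Big\{H_{\overline{g+h}}(M_\tau)-H_h(Q_\tau)\Big\},
\]
and the last infimum and supremum can be interchanged. If $g$ is concave, then $U_g(\Pc)=\max_\tau H_g(M_\tau)$. If $g$ is convex, then $U_g(\Pc)=\max_{\Pc}H_g$.
\end{theorem}

Thus a single ball comes arbitrarily close to the best intersection, although this ball depends on $g$. This is consistent with the gain from intersecting in Example~1 of \citet{LVB}, where the generators are fixed and each ball covers only some of the models.

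\subsection{Value-at-Risk}

Fix $\alpha\in(0,1)$. The narrowest interval for the $\alpha$-quantiles is $[y^*(\Pc),x^*(\Pc)]$, where
\[
x^*(\Pc):=\max_{H\in\hull(\Pc)}\Hq_+(\alpha),\qquad y^*(\Pc):=\min_{H\in\hull(\Pc)}\Hq(\alpha).
\]
For $\beta\in(0,1)$ and $\theta\in\R$, let
\[
A_{\beta,\theta}(G):=\int_0^\beta\big(\Gq(u)-\theta\big)_+\dd u+\int_\beta^1\big(\theta-\Gq(u)\big)_+\dd u .
\]
This is the area enclosed by the graph of $\Gq$ and the horizontal and vertical lines through $(\beta,\theta)$. It is a transport version of the elementary Bregman scores of \citet{EGJK}.

\begin{proposition}[Optimal balls for Value-at-Risk]\label{prop:VaR}
Let $\Pc$ be a model class.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item We have
\[
x^*(\Pc)=\max_{\tau\in\Delta(\Pc)}\ \inf_{\alpha<\beta<1}\frac{I_{Q_\tau}(\beta)-I_{M_\tau}(\alpha)}{\beta-\alpha}
=\inf_{\substack{\theta\in\R\\\alpha<\beta<1}}\Big\{\theta+\frac{\max_{\Pc}A_{\beta,\theta}}{\beta-\alpha}\Big\}.
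\]
The expression in braces is quasi-convex in $(\theta,\beta)$.
\item Fix $\theta\in\R$ and $\beta\in(\alpha,1)$. Let $F\in\M$ be continuous at $\theta$ with $F(\theta)=\beta$. Let $\mathbb B_\eta$ be the ball around $F$ with generator
\[
\phi_\eta(x)=\tfrac12\sqrt{(x-\theta)^2+\eta^2}+\eta x^2
\]
and radius $\sup_\Pc\DB_{\phi_\eta}(\cdot,F)+\eta$. Then
\[
\limsup_{\eta\downarrow0}\ \sup_{G\in\mathbb B_\eta}\Gq_+(\alpha)\leq\theta+\frac{\max_\Pc A_{\beta,\theta}}{\beta-\alpha}.
\]
\item Let $\Pc$ be finite. Assume that its members have bounded densities and quantile functions that are continuous at $\alpha$, and that their $\alpha$-quantiles are not all equal. Then $x^*(\Pc)>\max_{G\in\Pc}\Gq(\alpha)$.
\end{enumerate}
\end{proposition}

To measure the excess in (iii), we let the models approach each other. Let $F\in\M$ and $b_1,\dots,b_m\in L^2(0,1)$ be such that
\[
\Gq_{i,\delta}:=\Fq+\delta b_i,\qquad i=1,\dots,m,
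\]
are quantile functions for small $\delta>0$. Put $\Pc_\delta:=\{G_{1,\delta},\dots,G_{m,\delta}\}$. For example, $b_i=\Gq_i-\Fq$ shrinks given models $G_i$ towards $F$.

\begin{theorem}[The factor $\sqrt2$]\label{thm:sqrt2}
Assume that $\Fq$ has a positive derivative at $\alpha$ and that each $b_i$ is continuous at $\alpha$. Let $\omega-R$ and $\omega+R$ be the smallest and the largest of the numbers $b_i(\alpha)$, and assume $R>0$. Then the following hold as $\delta\downarrow0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item We have
\begin{align*}
x^*(\Pc_\delta)&=\Fq(\alpha)+\delta\big(\omega+\sqrt2R\big)+o(\delta),\\
y^*(\Pc_\delta)&=\Fq(\alpha)+\delta\big(\omega-\sqrt2R\big)+o(\delta).
\end{align*}
In particular,
\[
\frac{x^*(\Pc_\delta)-y^*(\Pc_\delta)}{\max_i\Gq_{i,\delta}(\alpha)-\min_i\Gq_{i,\delta}(\alpha)}\longrightarrow\sqrt2 .
\]
\item Fix a regular generator $\phi$, and intersect all balls with generator $\phi$ that contain $\Pc_\delta$. The supremum of $\Hq_+(\alpha)-\Fq(\alpha)$ over this intersection lies between two positive multiples of $\delta^{2/3}$. So does the supremum of $\Fq(\alpha)-\Hq(\alpha)$.
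\item For $\beta\in(\alpha,1]$, let $\mathrm{RVaR}_{\alpha,\beta}(G):=(I_G(\beta)-I_G(\alpha))/(\beta-\alpha)$. Its maximum over $\hull(\Pc_\delta)$ exceeds its maximum over $\Pc_\delta$ by $O(\delta^2)$.
\end{enumerate}
\end{theorem}

Statements (i) and (ii) quantify the advantage of Bregman--Wasserstein balls: one ball with an adapted generator achieves a better order than any number of $2$-Wasserstein balls with arbitrary centres. By (iii), Range Value-at-Risk and Expected Shortfall suffer no first-order loss.

\section{Several risk factors}\label{sec:multi}

Let $\M^d$ be the set of distributions on $\R^d$ with finite second moment. Regular generators on $\R^d$ are defined by \eqref{eq:regular}, with $\phi'$ the gradient. The divergence $\DB_\phi(G,F)$ is the infimum of $\E B_\phi(Y,X)$ over $Y\sim G$ and $X\sim F$. Balls and hulls are defined as before, and balls are again weakly compact.

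For $\Pc=\{G_1,\dots,G_m\}\subseteq\M^d$ and a probability vector $t$, write $M_t:=\sum_it_iG_i$. The hull always contains these mixtures. We call $\Pc$ \emph{exact} if it contains nothing else. Points of $\R^d$ are in general position if any $d+1$ or fewer of them are affinely independent.

\begin{theorem}[The dimension threshold]\label{thm:threshold}
Let $d,m,N\geq2$. In (i) and (ii), each $G_i$ is the uniform distribution on $N$ points of $\R^d$, called its scenarios.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $m<d$. If the $mN$ scenarios are in general position and the means of $G_1,\dots,G_m$ are affinely independent, then $\Pc$ is exact. In particular, this holds for Lebesgue almost every configuration of scenarios.
\item Let $m\geq d$. For a nonempty open set of configurations, $\hull(\Pc)$ contains a distribution with an atom that is not a scenario. In particular, $\Pc$ is not exact.
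\item Let $m<d$. The exact $m$-tuples form a dense $G_\delta$ subset of $(\M^d)^m$ for the $2$-Wasserstein topology.
\end{enumerate}
\end{theorem}

Some genericity is needed. If the $G_i$ are the translates of one distribution by vectors $a_i$, then its translate by $\sum_it_ia_i$ belongs to the hull, by Lemma~\ref{lem:multi}(a). The next result gives two further exact families. The first is the setting of dependence uncertainty.

\begin{proposition}\label{prop:exact}
The class $\Pc=\{G_1,\dots,G_m\}\subseteq\M^d$ is exact in each of the following cases.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item All $G_i$ have the same one-dimensional marginals.
\item $2\leq m\leq d-2$, and $G_i$ is the law of $\mu_i+\Sigma_i^{1/2}\xi$, where $\xi$ has a spherically symmetric density and $\Sigma_i$ is positive definite. The $\mu_i$ are affinely independent, and no two of the forms $w^\top\Sigma_iw$ are proportional on $W:=\{w:w\cdot\mu_1=\dots=w\cdot\mu_m\}$.
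\end{enumerate}
\end{proposition}

\begin{corollary}[Value-at-Risk without excess]\label{cor:exactVaR}
Let $\Pc$ be exact, let $f:\R^d\to\R$ be continuous, and let $v$ exceed the right $\alpha$-quantile of $f$ under each $G_i$. Then there are finitely many balls containing $\Pc$ such that the right $\alpha$-quantile of $f$ is less than $v$ under every distribution in their intersection.
\end{corollary}

\begin{remark}[Risk factors or aggregate loss]
Take $m<d$ models with densities, and a continuous loss $f$ whose laws satisfy the assumptions of Proposition~\ref{prop:VaR}(iii). Let $x^*$ be the optimal bound for these laws. Now replace each model by $N$ independently simulated scenarios, and let $N\to\infty$.

By Theorem~\ref{thm:threshold}(i) and Corollary~\ref{cor:exactVaR}, the best bound from balls on the risk factors converges almost surely to the largest model Value-at-Risk. The best bound from balls on the loss has limit inferior at least $x^*$, which is strictly larger. Indeed, a maximizer $\tau$ in Proposition~\ref{prop:VaR}(i) satisfies $I_{Q_\tau}(\alpha)>I_{M_\tau}(\alpha)$, since otherwise $x^*=\Qq_\tau(\alpha)$, contradicting (iii). For $x<x^*$, the function $\beta\mapsto I_{Q_\tau}(\beta)-I_{M_\tau}(\alpha)-x(\beta-\alpha)$ is thus strictly positive on $[\alpha,1]$. Its empirical version converges to it uniformly, and is eventually positive as well.
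\end{remark}

\section{Application}\label{sec:appl}

Let $\Pc$ consist of the eight loss models in Table~1 of \citet{LVB}, and let $\alpha=0.995$. We take $\theta=30$ and $\beta=0.998$ in Proposition~\ref{prop:VaR}. The two largest areas $A_{\beta,\theta}$ are about $0.0114$, for the Weibull model with scale $12.452$ and shape $2.949$, and about $0.0113$, for the Inverse Weibull model with scale $9.299$ and shape $4.423$. For small $\eta$, the ball $\mathbb B_\eta$ therefore covers all eight models and bounds $\mathrm{VaR}_{0.995}$ by about
\[
30+\frac{0.0114}{0.003}=33.8 .
\]
Table~\ref{tab} compares this value with those reported in their paper.

\begin{table}[ht]
\centering\small
\begin{tabular}{lcc}
\hline
Ambiguity set & Upper bound & Excess\\
\hline
The eight models & 30.79 & 0\\
Ball of Proposition~\ref{prop:VaR}(ii) & 33.8 & 3.0\\
$2$-Wasserstein ball, unimodal distributions & 40.39 & 9.6\\
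$2$-Wasserstein ball & 48.26 & 17.5\\
\hline
\end{tabular}
\caption{Upper bounds on $\mathrm{VaR}_{0.995}$ over sets containing all eight models. All rows except the second are from \citet{LVB}.}\label{tab}
\end{table}

\appendix
\section{Proofs}

\subsection{Proofs for Section~\ref{sec:hull}}

\begin{proof}[Proof of Theorem~\ref{thm:hull}]
\emph{Step 1: $\Sc(\tau)\subseteq\hull(\Pc)$.} Let $H\in\Sc(\tau)$. Let $f$ be convex with at most quadratic growth, let $k\in\Mq$, and define $D_{f,k}$ as in \eqref{eq:D}. By \eqref{eq:cx} and Fubini's theorem,
\begin{equation}\label{eq:jensen}
D_{f,k}(H)\leq\int f\dd M_\tau-\langle k,\Qq_\tau\rangle=\int D_{f,k}(G)\,\tau(\mathrm dG)\leq\sup_\Pc D_{f,k}.
\end{equation}

\emph{Step 2: the converse.} Let $H\in\hull(\Pc)$, let $f$ be convex and Lipschitz, and let $k\in\Mq$ be bounded. Mollifying $f$ at scale $\eta$ and adding $\eta x^2$ gives a regular generator $f_\eta$ with $|f_\eta-f|\leq C\eta(1+x^2)$. Second moments are bounded on $\Pc$, so letting $\eta\downarrow0$ gives $D_{f,k}(H)\leq\max_\Pc D_{f,k}$.

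The functions $G\mapsto D_{f,k}(H)-D_{f,k}(G)$ therefore form a convex cone in $C(\Pc)$ that does not meet the open cone of strictly positive functions. By the Hahn--Banach and Riesz theorems, some $\tau\in\Delta(\Pc)$ gives each of them a non-positive integral. That is,
\[
\int f\dd H-\langle k,\Hq\rangle\leq\int f\dd M_\tau-\langle k,\Qq_\tau\rangle\qquad\text{for all such }f,k.
\]
Taking $k=0$ gives $H\cx M_\tau$. Taking $f=0$, with $k=\pm1$ and $k=\mathbf 1_{(u,1)}$, gives $Q_\tau\cx H$.

\emph{Step 3: general generators.} Let $\phi$ be a generator on $J$ with $\ep:=\sup_\Pc\DB_\phi(\cdot,F)<\infty$, and let $H\in\Sc(\tau)$. Then $M_\tau$ is concentrated on $J$. So is $H$, because $\Hq(u)\geq I_H(u)/u\geq I_{M_\tau}(u)/u>\inf J$ for $0<u<1$, and symmetrically at the upper end.

Take compact intervals $J_n$ increasing to $J$. Let $\phi_n$ agree with $\phi$ on $J_n$ and continue along its tangents outside $J_n$. Then $\phi_n$ is convex and Lipschitz, and $\DB_{\phi_n}(\cdot,F)$ differs from $D_{\phi_n,\phi_n'(\Fq)}$ by a constant. Since $B_{\phi_n}(y,x)=\int_x^y(\phi_n'(s)-\phi_n'(x))\dd s$, we have $B_{\phi_n}\uparrow B_\phi$ on $J\times J$. Thus \eqref{eq:jensen} gives $\DB_{\phi_n}(H,F)\leq\ep$, and monotone convergence gives $\DB_\phi(H,F)\leq\ep$.
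\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:axiom}]
Under (i), $\K$ is a model class equal to its hull, so (ii) follows from Theorem~\ref{thm:hull}. Assume (ii). By the same theorem, it suffices to show that $\Sc(\tau)\subseteq\K$ for all $\tau\in\Delta(\K)$.

\emph{Step 1: a closest member.} First let $\tau$ put weights $t_1,\dots,t_m>0$ on $G_1,\dots,G_m\in\K$, and let $H\in\Sc(\tau)$. The set $\K_H:=\{G\in\K:G\cx H\}$ is compact. It contains $Q_\tau$, which is obtained by repeated two-model quantile averages. Let $G_0$ minimize $\max_u(I_G(u)-I_H(u))$ over $\K_H$, and let $\kappa\geq0$ be the minimum. If $\kappa=0$, then $H=G_0\in\K$. Suppose that $\kappa>0$.

\emph{Step 2: a cycle of two-model operations.} For $0<\eta<1/2$, put
\[
s_j:=\frac{\eta t_j}{1-\eta+\eta(t_1+\dots+t_j)}\leq2\eta,\qquad j=1,\dots,m.
\]
With these weights, a recursion $a_j=(1-s_j)a_{j-1}+s_jb_j$ ends at
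\begin{equation}\label{eq:recursion}
a_m=(1-\eta)a_0+\eta\sum_jt_jb_j .
\end{equation}
Start from $H_0:=G_0$ and $\Lambda_0:=I_H$, and define
\[
\tilde H_j:=(1-s_j)H_{j-1}+s_jG_j,\qquad
\Lambda_j:=(1-s_j)\Lambda_{j-1}+s_jI_{G_j},\qquad
I_{H_j}:=\max\{I_{\tilde H_j},\Lambda_j\}.
\]
Assume inductively that $H_{j-1}\in\K$ and $\Lambda_{j-1}\leq I_{H_{j-1}}$. Then the maximum is a convex function between $I_{\tilde H_j}$ and $(1-s_j)I_{H_{j-1}}+s_jI_{G_j}$. By (ii), it defines a member $H_j$ of $\K$, and clearly $\Lambda_j\leq I_{H_j}$.

Applying \eqref{eq:recursion} to the means shows that $H_m$ has the same mean as $H$. Applying it to the $\Lambda_j$ gives
\[
I_{H_m}\geq\Lambda_m=(1-\eta)I_H+\eta I_{Q_\tau}\geq I_H .
\]
Hence $H_m\in\K_H$.

\emph{Step 3: $H_m$ is closer to $H$.} As $\K$ is bounded in $W_1$, we have $W_1(\tilde H_j,H_{j-1})=O(\eta)$. By induction, uniformly on $[0,1]$,
\begin{equation}\label{eq:small}
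I_{\tilde H_j}=I_{G_0}+O(\eta),\qquad I_{H_j}=I_{G_0}+O(\eta),\qquad\Lambda_j=I_H+O(\eta).
\end{equation}
If $I_{G_0}(u)-I_H(u)\leq\kappa/2$, it follows that $I_{H_m}(u)-I_H(u)\leq\kappa/2+O(\eta)$.

Now let $I_{G_0}(u)-I_H(u)>\kappa/2$. Choose minimizers $v_1,\dots,v_m$ in \eqref{eq:infconv}, and set $u_0:=u$ and $u_j:=(1-s_j)u_{j-1}+s_jv_j$. Then $u_j=u+O(\eta)$, and $u_m=u$ by \eqref{eq:recursion}. By \eqref{eq:small} and the uniform continuity of $I_{G_0}-I_H$, we have $\Lambda_j(u_j)<I_{\tilde H_j}(u_j)$ for all $j$ once $\eta$ is small, with a threshold independent of $u$. Formula \eqref{eq:infconv} for two models then gives
\[
I_{H_j}(u_j)=I_{\tilde H_j}(u_j)\leq(1-s_j)I_{H_{j-1}}(u_{j-1})+s_jI_{G_j}(v_j).
\]
Iterating, and using $I_{M_\tau}\leq I_H$, we obtain
\[
I_{H_m}(u)\leq(1-\eta)I_{G_0}(u)+\eta I_{M_\tau}(u)\leq I_H(u)+(1-\eta)\kappa .
\]
Thus $\max(I_{H_m}-I_H)<\kappa$ for small $\eta$, which contradicts the choice of $G_0$.

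\emph{Step 4: general weights.} Let $\tau\in\Delta(\K)$ and $H\in\Sc(\tau)$. Let $\tau_n$ be the image of $\tau$ under a Borel map into a finite subset of $\K$ that moves each point by at most $1/n$ in $W_1$. Then $\|I_{Q_{\tau_n}}-I_{Q_\tau}\|_\infty$ and $\|I_{M_{\tau_n}}-I_{M_\tau}\|_\infty$ are at most $1/n$. The convex function $\max\{I_{M_{\tau_n}},I_H-1/n\}$ lies between $I_{M_{\tau_n}}$ and $I_{Q_{\tau_n}}$, so it corresponds to a member of $\K$ by Steps~1--3. It is within $1/n$ of $I_H$. As $\K$ is compact, $H\in\K$.
\end{proof}

The following standard theorem of the alternative lets us merge balls.

\begin{lemma}\label{lem:merge}
Let $\mathcal C\subseteq\M$ be nonempty and closed under finite quantile averages. Let $D_1,\dots,D_n\in\Dc$ and $r_1,\dots,r_n\in\R$ satisfy $\max_j(D_j-r_j)>0$ on $\mathcal C$. Then $\sum_j\lambda_j(D_j-r_j)\geq0$ on $\mathcal C$ for some probability vector $\lambda$.
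\end{lemma}

\begin{proof}
Consider the set of $y\in\R^n$ for which some $H\in\mathcal C$ satisfies $y_j>D_j(H)-r_j$ for all $j$. It is convex, since each $D_j$ is convex in the quantile function. It is open, is stable under increasing the coordinates, and omits $0$. A linear functional separating it from $0$ has non-negative coefficients, and normalizing them gives $\lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:consensus}]
If the weights exist, then $\max\{I_{M_{\tau_1}},I_{M_{\tau_2}}\}$ defines an element of $\Sc(\tau_1)\cap\Sc(\tau_2)$, which lies in all the balls.

Otherwise the two hulls are disjoint, by Theorem~\ref{thm:hull}. Each hull is the intersection of the compact balls $\{D\leq r\}$ with $r>\sup_{\Pc_i}D$. Hence finitely many of these balls have empty intersection. Apply Lemma~\ref{lem:merge} with $\mathcal C=\M$, and group the terms by class:
\[
(D^{(1)}-r^{(1)})+(D^{(2)}-r^{(2)})\geq0\quad\text{on }\M .
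\]
Both groups have positive weight, since otherwise this inequality would fail on one of the classes. Thus $D^{(i)}\in\Dc$ and $r^{(i)}>\sup_{\Pc_i}D^{(i)}$. Lowering both $r^{(i)}$ slightly gives two disjoint covering balls.
\end{proof}

\subsection{Proofs for Section~\ref{sec:bounds}}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
\emph{Step 1: one ball suffices.} Every covering ball contains the hull, so the infimum over balls is at least $U_g(\Pc)$. Let $v>U_g(\Pc)$ and $\mathcal C:=\{H\in\M:H_g(H)\geq v\}$. We construct a covering ball disjoint from $\mathcal C$, and may assume $\mathcal C\neq\emptyset$.

By (R1), $\mathcal C$ is closed under finite quantile averages and meets every ball in a compact set. It is disjoint from the hull. Hence it is disjoint from the intersection of finitely many balls $\{D_j\leq r_j\}$ with $r_j>\sup_\Pc D_j$. Lemma~\ref{lem:merge} gives $D=\sum_j\lambda_jD_j\in\Dc$ and $r=\sum_j\lambda_jr_j>\sup_\Pc D$ such that $D\geq r$ on $\mathcal C$. For $\sup_\Pc D<r'<r$, the ball $\{D\leq r'\}$ has the required properties.

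\emph{Step 2: the formula.} Put $\Psi(h,\tau):=H_{\overline{g+h}}(M_\tau)-H_h(Q_\tau)$. We have $g\leq\overline{g+h}-h$, with equality at $1$. So every $G\in\Sc(\tau)$ satisfies
\[
H_g(G)\leq H_{\overline{g+h}}(G)-H_h(G)\leq\Psi(h,\tau).
\]
By Theorem~\ref{thm:hull}, $U_g(\Pc)\leq\sup_\tau\inf_h\Psi\leq\inf_h\sup_\tau\Psi$.

Conversely, let $\mathbb B\supseteq\Pc$ be a ball, with the notation of (R2). Integrating $\ep\geq\DB_\phi(G,F)$ against any $\tau$ and using \eqref{eq:D} gives
\[
\ep-\int_0^1\phi^*(k)\dd u\geq\int_0^1\phi(\breve M_\tau)\dd u-\langle k,\Qq_\tau\rangle .
\]
The Fenchel--Young inequality now yields
\[
\lambda\Big\{\ep+\int_0^1\big(\phi^*(\bar k_\lambda)-\phi^*(k)\big)\dd u\Big\}\geq\lambda\langle\bar k_\lambda,\breve M_\tau\rangle-\lambda\langle k,\Qq_\tau\rangle=\Psi(h_\lambda,\tau).
\]
By (R2), $\sup_{\mathbb B}H_g\geq\inf_h\sup_\tau\Psi$. Taking the infimum over $\mathbb B$ and using Step~1 proves the formula and the interchange.

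\emph{Step 3: special cases.} If $g$ is concave, then $g\in\Hc$ by (R2), so $M_\tau$ maximizes $H_g$ over $\Sc(\tau)$. If $g$ is convex, then $-g\in\Hc$, so $Q_\tau$ is a maximizer, and $H_g(Q_\tau)=\int H_g\dd\tau$.
\end{proof}

For the next two proofs, note that $A_{\beta,\theta}(G)=I_G(\beta)-\beta\theta+\int(\theta-x)_+\,G(\mathrm dx)$. By \eqref{eq:legendre},
\begin{equation}\label{eq:Gamma}
\Gamma(\tau):=I_{Q_\tau}(\alpha)-I_{M_\tau}(\alpha)=\min_{\theta\in\R}\int A_{\alpha,\theta}\dd\tau .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:VaR}]
(i) Let $x(\tau)$ be the infimum over $\beta$ in the middle expression. For $H\in\Sc(\tau)$ and $\beta>\alpha$,
\[
(\beta-\alpha)\Hq_+(\alpha)\leq I_H(\beta)-I_H(\alpha)\leq I_{Q_\tau}(\beta)-I_{M_\tau}(\alpha),
\]
so $\Hq_+(\alpha)\leq x(\tau)$. To see that equality is attained, let $\ell(u):=I_{M_\tau}(\alpha)+x(\tau)(u-\alpha)$. By definition, $\ell\leq I_{Q_\tau}$ on $[\alpha,1]$. Taking $H=M_\tau$ above shows that $x(\tau)$ is at least the right derivative of $I_{M_\tau}$ at $\alpha$. Hence $\ell\leq I_{M_\tau}$ on $[0,\alpha]$. The function $\max\{I_{M_\tau},\ell\}$ thus defines an element of $\Sc(\tau)$, and its right derivative at $\alpha$ is $x(\tau)$. Theorem~\ref{thm:hull} gives the first equality.

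Next,
\[
\theta+\frac{\int A_{\beta,\theta}\dd\tau}{\beta-\alpha}=\frac{I_{Q_\tau}(\beta)-\alpha\theta+\int(\theta-x)_+\,M_\tau(\mathrm dx)}{\beta-\alpha}.
\]
By \eqref{eq:legendre}, the infimum of this function over $(\theta,\beta)$ is $x(\tau)$. Its numerator is convex in $(\theta,\beta)$, and its denominator is affine and positive. It is therefore quasi-convex and continuous in $(\theta,\beta)$. It is also affine and continuous on the compact convex set $\Delta(\Pc)$. The minimax theorem of \citet{Sion} gives the second equality. Quasi-convexity is preserved by the maximum over $\tau$.

(ii) Put $r:=\max_\Pc A_{\beta,\theta}$. We have $\Fq<\theta$ on $(0,\beta)$ and $\Fq>\theta$ on $(\beta,1)$. Hence $\phi_\eta'(\Fq)\to\frac12\operatorname{sgn}(\cdot-\beta)$ in $L^2(0,1)$. Also, $|\phi_\eta(x)-\frac12|x-\theta||\leq\eta(1+x^2)$. It follows that $\DB_{\phi_\eta}(G,F)\to A_{\beta,\theta}(G)$ uniformly on $\Pc$, so the radius of $\mathbb B_\eta$ tends to $r$.

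Fix $x>\theta+r/(\beta-\alpha)$. If $\Gq_+(\alpha)\geq x$, then $\Gq\geq x>\Fq$ on $(\alpha,\beta)$, and
\[
\DB_{\phi_\eta}(G,F)\geq\int_\alpha^\beta B_{\phi_\eta}\big(x,\Fq(u)\big)\dd u\longrightarrow(\beta-\alpha)(x-\theta)>r .
\]
The lower bound does not depend on $G$. So for small $\eta$, no such $G$ lies in $\mathbb B_\eta$.

(iii) Let $G_1$ have the largest $\alpha$-quantile $q_1$, and let $G_2$ have $\alpha$-quantile $q_2<q_1$. The function $\theta\mapsto A_{\alpha,\theta}(G_i)$ is continuous and coercive, and vanishes only at $q_i$. Thus
\[
\kappa:=\min_\theta\big(A_{\alpha,\theta}(G_1)+A_{\alpha,\theta}(G_2)\big)>0 .
\]
Let $\tau$ put weight $\eta\leq1/2$ on $G_2$ and the rest on $G_1$. Then $\Gamma(\tau)\geq\eta\kappa$ by \eqref{eq:Gamma}. As $G_1$ has a bounded density, $\Gq_1(\alpha+s)\geq q_1+as$ for some $a>0$ and all $0<s<1-\alpha$. Therefore
\[
x(\tau)\geq q_1-\eta(q_1-q_2)+\inf_{s>0}\Big\{\frac{as}4+\frac{\eta\kappa}s\Big\}=q_1-\eta(q_1-q_2)+\sqrt{a\kappa\eta},
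\]
which exceeds $q_1$ for small $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt2}]
The reflection $x\mapsto-x$ maps balls to balls, so it suffices to treat upper bounds. Write $q:=\Fq(\alpha)$, $a:=\Fq'(\alpha)$ and $\omega_i:=b_i(\alpha)$. The non-decreasing functions
\[
p_{i,\delta}(s):=\delta^{-1}\big(\Gq_{i,\delta}(\alpha+\delta s)-q\big)
\]
converge to $as+\omega_i$, locally uniformly in $s$. Substituting $u=\alpha+\delta v$ in the definition of $A$ gives, for fixed $s$ and $y$,
\begin{equation}\label{eq:area}
\delta^{-2}A_{\alpha+\delta s,\,q+\delta y}(G_{i,\delta})\longrightarrow\frac{(y-as-\omega_i)^2}{2a}.
\end{equation}
Here monotonicity ensures that, for small $\delta$, the integrands vanish outside a fixed bounded range of $v$.

(i) Put $\sigma:=R/\sqrt2$. Apply Proposition~\ref{prop:VaR}(i) with $\beta=\alpha+\delta\sigma/a$ and $\theta=q+\delta(\omega+\sigma)$. By \eqref{eq:area},
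\[
\limsup_{\delta\downarrow0}\frac{x^*(\Pc_\delta)-q}\delta\leq\omega+\sigma+\frac{R^2}{2\sigma}=\omega+\sqrt2R .
\]

For the reverse inequality, let $\tau$ put weights $\frac12(1\pm1/\sqrt2)$ on two models with $\omega_i=\omega\pm R$. Under these weights, the $\omega_i$ have mean $\omega+\sigma$ and variance $\sigma^2$. The convex functions $y\mapsto\delta^{-2}\int A_{\alpha,q+\delta y}\dd\tau$ converge to a coercive quadratic, by \eqref{eq:area}. Their minima therefore converge, and \eqref{eq:Gamma} gives $\delta^{-2}\Gamma(\tau)\to\sigma^2/(2a)$.

Fix $x<\omega+2\sigma$. For $0\leq s<(1-\alpha)/\delta$, let
\[
\psi_\delta(s):=\delta^{-2}\big(I_{Q_\tau}(\alpha+\delta s)-I_{M_\tau}(\alpha)-(q+\delta x)\delta s\big).
\]
These functions are convex and converge locally uniformly to
\[
\frac{\sigma^2}{2a}+(\omega+\sigma-x)s+\frac{as^2}2=\frac{(\sigma-as)^2}{2a}+(\omega+2\sigma-x)s .
\]
The limit is coercive and strictly positive on $[0,\infty)$. By convexity, $\psi_\delta>0$ on its whole domain for small $\delta$. Proposition~\ref{prop:VaR}(i) then gives $x^*(\Pc_\delta)\geq q+\delta x$. Since $2\sigma=\sqrt2R$, this proves (i).

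(ii) By \eqref{eq:regular}, a ball around $F$ with generator $\phi$ and radius $O(\delta^2)$ contains $\Pc_\delta$. If $H$ lies in it and $\Hq_+(\alpha)=q+x$ with $x>0$, then
\[
\int_\alpha^1\big(q+x-\Fq(u)\big)_+^2\dd u=O(\delta^2).
\]
The left-hand side is non-decreasing in $x$ and is asymptotic to $x^3/(3a)$ as $x\downarrow0$. Hence $x=O(\delta^{2/3})$.

For the lower estimate, let $\tau$ be uniform. The $b_i$ are not all equal in $L^2(0,1)$. So strong convexity gives $\int\phi\dd M_\tau-\int\phi\dd Q_\tau\geq\kappa\delta^2$ for some $\kappa>0$. Define $s$ by $24La^2s^3=\kappa\delta^2$. Since $\delta=o(s)$, we have $\Qq_\tau(\alpha+sv)=q+asv+o(s)$ uniformly for $-2\leq v\leq1$.

On $(\alpha-2s,\alpha+s]$, replace $\Qq_\tau$ by the non-decreasing step function that takes the values $\Qq_\tau(\alpha-2s)$ and $\Qq_\tau(\alpha+s)$ and has the same integral. This gives a distribution $H$ with $Q_\tau\cx H$. The step is located at $\alpha-s/2+o(s)$, so $\Hq(\alpha)=q+as+o(s)$.

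On the modified interval, both quantile functions have the same mean and stay within $4as$ of it. Expanding $\phi$ around this mean gives
\[
\int\phi\dd H-\int\phi\dd Q_\tau\leq3s\cdot\frac L2(4as)^2=\kappa\delta^2 .
\]
Thus $\int\phi\dd H\leq\int\phi\dd M_\tau$, and \eqref{eq:jensen} holds for $f=\phi$ and every $k\in\Mq$. So $H$ lies in every covering ball with generator $\phi$.

(iii) For $H\in\Sc(\tau)$, we have
\[
\mathrm{RVaR}_{\alpha,\beta}(H)\leq\mathrm{RVaR}_{\alpha,\beta}(Q_\tau)+\frac{\Gamma(\tau)}{\beta-\alpha}.
\]
The first term is an average of the model values. By \eqref{eq:Gamma} and \eqref{eq:area}, $\Gamma(\tau)\leq\max_iA_{\alpha,q}(G_{i,\delta})=O(\delta^2)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:multi}}

For $G,\rho\in\M^d$, let $C(G,\rho)$ be the maximum of $\E[Y\cdot V]$ over $Y\sim G$ and $V\sim\rho$. If $\rho$ is the image of $F$ under $\nabla\phi$, then
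\begin{equation}\label{eq:Dmulti}
\DB_\phi(G,F)=\int\phi\dd G-C(G,\rho)+\int\phi^*\dd\rho .
\end{equation}
For regular $\phi$, the map $\nabla\phi$ is a bi-Lipschitz bijection, so $\rho$ ranges over all of $\M^d$.

\begin{lemma}\label{lem:multi}
Let $H\in\M^d$, and consider the conditions
\begin{equation}\label{eq:two}
H\cx M_t\qquad\text{and}\qquad C(H,\rho)\geq\sum_it_iC(G_i,\rho).
\end{equation}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If some $t$ satisfies \eqref{eq:two} for all $\rho\in\M^d$, then $H\in\hull(\Pc)$. This applies to $H=M_t$.
\item If $H\in\hull(\Pc)$, then for every $\rho\in\M^d$ some $t$ satisfies \eqref{eq:two}.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:Dmulti}, $\DB_\phi(H,F)\leq\sum_it_i\DB_\phi(G_i,F)$. For $H=M_t$, the second condition follows by mixing optimal couplings.

(b) For convex Lipschitz $f$ and $s\geq0$, put $D(G):=\int f\dd G-sC(G,\rho)$. The term $sC(\cdot,\rho)$ equals $C(\cdot,\rho')$ for a dilation $\rho'$ of $\rho$. Approximating $f$ by regular generators, as in the proof of Theorem~\ref{thm:hull}, gives $D(H)\leq\max_iD(G_i)$.

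The vectors $(D(H)-D(G_i))_i$ thus form a convex cone that misses the open positive orthant. Separation yields $t$ with $D(H)\leq\sum_it_iD(G_i)$ for all $f$ and $s$. The choices $s=0$ and $f=0$ give \eqref{eq:two}.
\end{proof}

Call a non-constant affine function $\ell$ \emph{balanced} if there exists $p\in[0,1]$ with
\[
G_i(\ell>0)\leq p\leq G_i(\ell\geq0),\qquad i=1,\dots,m .
\]
We say that $\ell$ \emph{separates} $x$ and $y$ if $\ell(x)\ell(y)<0$. The next lemma uses equality in Jensen's inequality to confine a martingale, a device familiar from martingale transport \citep{OS,DT}.

\begin{lemma}\label{lem:cuts}
Assume that the means of the $G_i$ are affinely independent. Let $E$ be a Borel set with $G_i(E)=1$ for all $i$. If any two distinct points of $E$ are separated by a balanced function, then $\Pc$ is exact.
\end{lemma}

\begin{proof}
Let $H\in\hull(\Pc)$. The vector $t$ in Lemma~\ref{lem:multi}(b) is determined by the mean of $H$, so it does not depend on $\rho$. By the theorem of \citet{Strassen}, there exist $Y\sim H$ and $Z\sim M_t$ with $\E[Z\mid Y]=Y$. Let $Z'$ be a conditionally independent copy of $Z$ given $Y$.

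Let $\ell(x)=w\cdot x-\theta$ be balanced with parameter $p$. Let $\rho$ put mass $p$ on $w$ and mass $1-p$ on $0$. For every $G\in\M^d$,
\[
C(G,\rho)\leq p\theta+\int\ell_+\dd G,
\]
with equality if $G(\ell>0)\leq p\leq G(\ell\geq0)$. Hence \eqref{eq:two} gives $\E\ell_+(Y)\geq\E\ell_+(Z)$. Conditional Jensen's inequality is therefore an equality almost surely. This means that the conditional law of $Z$ given $Y$ does not charge both $\{\ell>0\}$ and $\{\ell<0\}$. So, almost surely, $\ell$ does not separate $Z$ and $Z'$.

The pairs separated by a given $\ell$ form an open subset of $\R^{2d}$. The union of these sets over all balanced $\ell$ is already the union of countably many of them. Thus, almost surely, no balanced function separates $Z$ and $Z'$. As both lie in $E$, we get $Z=Z'$. Hence $Z=Y$ and $H=M_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(i)]
Let $S_k$ be the set of scenarios of $G_k$. By Lemma~\ref{lem:cuts}, it suffices to separate distinct $x\in S_i$ and $y\in S_j$ by a balanced function. For an affine $\ell$, let $r_k$ and $n_k$ be the numbers of points of $S_k$ with $\ell>0$ and $\ell=0$, respectively. A non-constant $\ell$ is balanced if and only if the intervals $[r_k,r_k+n_k]$ have a common point.

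\emph{Step 1: a cut through the midpoint.} We follow the usual proof of the ham sandwich theorem \citep{Matousek}. Choose $x'\in S_i\setminus\{x\}$. The affine functions vanishing at $(x+y)/2$ and at $x'$ form a vector space of dimension at least $d-1\geq m$. On its unit sphere, the map
\[
\ell\longmapsto\Big(\sum_{z\in S_k}\tanh(n\ell(z))-\sum_{z\in S_m}\tanh(n\ell(z))\Big)_{k<m}\in\R^{m-1}
\]
is odd and continuous. By the Borsuk--Ulam theorem, it has a zero $\ell_n$ for every $n\geq1$.

Along a subsequence, $\ell_n\to\ell$ and $\frac12(1+\tanh(n\ell_n(z)))\to s_z\in[0,1]$ for every scenario $z$. The limit $\ell$ is nonzero and has a zero, so it is non-constant. We have $s_z=1$ if $\ell(z)>0$ and $s_z=0$ if $\ell(z)<0$. Moreover,
\[
s_x+s_y=1,\qquad\text{and}\qquad\gamma:=\sum_{z\in S_k}s_z\ \text{ does not depend on }k.
\]
Thus $\gamma\in[r_k,r_k+n_k]$ for all $k$, and $\ell$ is balanced. If $\ell(x)\neq0$, then $\ell$ separates $x$ and $y$, and we are done.

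\emph{Step 2: tilting the cut.} Suppose that $\ell(x)=\ell(y)=0$. By general position, at most $d$ scenarios lie on $\{\ell=0\}$, and they are affinely independent. A small perturbation of $\ell$ can therefore make $x$ positive and $y$ negative while preserving the sign, possibly zero, of every other scenario. Call this the first tilt. The second tilt makes $x$ negative and $y$ positive. We show that one of them is balanced.

If $i=j$, the first tilt changes only the $i$th interval, to $[r_i+1,r_i+n_i-1]$. This interval contains $\gamma$, because $s_x+s_y=1$.

If $i\neq j$, the $i$th and $j$th intervals become
\begin{align*}
&[r_i+1,\,r_i+n_i]\ \text{ and }\ [r_j,\,r_j+n_j-1]&&\text{under the first tilt},\\
&[r_i,\,r_i+n_i-1]\ \text{ and }\ [r_j+1,\,r_j+n_j]&&\text{under the second tilt}.
\end{align*}
Suppose first that $\gamma$ is an integer. If $s_x>0$, then $s_y<1$, so $\gamma>r_i$ and $\gamma<r_j+n_j$. Then $\gamma$ remains a common point under the first tilt. If $s_x=0$, then $s_y=1$, and $\gamma$ remains a common point under the second tilt.

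Suppose now that $\gamma$ is not an integer, and let $b:=\lfloor\gamma\rfloor$. All original intervals contain $[b,b+1]$. If $b>r_i$, then $b$ is a common point under the first tilt. If $b=r_i$, then $b+1$ is a common point under the second tilt. Here we use $n_i\geq2$, which holds because $\ell(x)=\ell(x')=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(ii)]
We treat $m=d$, and produce an atom near the origin. For $m>d$, place the scenarios of the other models far from the origin; adding models enlarges the hull.

\emph{Step 1: the configuration.} Let $e$ be a unit vector, and let $c_1,\dots,c_d$ be affinely independent points of $e^\perp$ with mean zero. Consider the open set of configurations in which $G_i$ has one scenario $x_i$ at distance less than $\eta$ from $c_i$, and its other scenarios at distance less than $\eta$ from $c_i-e$. Let $M$ be the mixture with equal weights, and put
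\[
\bar x:=\frac1d\sum_ix_i,\qquad T:=\frac1d\sum_i\delta_{x_i},\qquad T':=\frac{T+\delta_{\bar x}}2,\qquad H:=M+\frac{T'-T}N,
\]
where $\delta_x$ is the point mass at $x$. Then $H$ is a probability distribution and $H\cx M$. For small $\eta$, its atom $\bar x$ is not a scenario.

We claim that the following holds for small $\eta$. Given any jointly distributed $X_i\sim G_i$, there is a conditional law of $Y$ given $X=(X_1,\dots,X_d)$ such that $Y\sim H$ and
\[
\E[Y\mid X]=\bar X:=\frac1d\sum_iX_i .
\]
The claim implies the result. Indeed, given $\rho$, choose $V\sim\rho$ and $X$ so that each pair $(X_i,V)$ attains $C(G_i,\rho)$. Draw $Y$ conditionally independently of $V$ given $X$. Then $C(H,\rho)\geq\E[\bar X\cdot V]=\frac1d\sum_iC(G_i,\rho)$, and Lemma~\ref{lem:multi}(a) applies.

\emph{Step 2: the conditional law.} Let $\pi$ be the random fraction of indices $i$ with $X_i=x_i$. On $\{\pi=1\}$, draw $Y$ from $T'$. On $\{\pi=0\}$, draw $Y$ uniformly from $X_1,\dots,X_d$. In both cases the conditional mean is $\bar X$.

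Let $\Omega_0:=\{0<\pi<1\}$. The numbers
\[
\zeta:=\Prob(\Omega_0,X_i=x_i)=\tfrac1N-\Prob(\pi=1),\qquad\zeta':=\Prob(\Omega_0,X_i\neq x_i)=\Prob(\Omega_0)-\zeta
\]
do not depend on $i$. Hence $\zeta=\E[\pi;\Omega_0]$ and $\zeta'=\E[1-\pi;\Omega_0]$. If $\Prob(\Omega_0)=0$, both vanish and we pass to Step~3. Otherwise both are positive.

In that case, let $\mu$ be the average over $i$ of the conditional laws of $X_i$ given $\Omega_0\cap\{X_i\neq x_i\}$. Its mean $z$ is within $\eta$ of $-e$. The random vector
\[
\xi:=\bar X-\pi\bar x-(1-\pi)z
\]
satisfies $|\xi|\leq2\eta$, since both $\bar X$ and $\pi\bar x+(1-\pi)z$ are within $\eta$ of $-(1-\pi)e$. Also, $\E[\bar X;\Omega_0]=\zeta\bar x+\zeta'z$, so $\E[\xi;\Omega_0]=0$.

The points $x_1,\dots,x_d,z$ are within $\eta$ of the affine basis $c_1,\dots,c_d,-e$. For small $\eta$, there are therefore linear functions $a_0,\dots,a_d$ on $\R^d$ with
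\[
\sum_{i=0}^da_i(v)=0,\qquad a_0(v)z+\sum_{i=1}^da_i(v)x_i=v,\qquad|a_i(v)|\leq C_0|v|,
\]
where $C_0$ depends only on $c_1,\dots,c_d,e$. On $\Omega_0$, draw $Y$ from
\[
\pi T'+(1-\pi)\mu+a_0(\xi)\mu+\sum_{i=1}^da_i(\xi)\delta_{x_i}.
\]
This measure has mass one and mean $\bar X$. On $\Omega_0$, we have $1-\pi\geq1/d$, and $\pi T'$ gives mass at least $1/(2d^2)$ to each $x_i$. So the measure is non-negative as soon as $2C_0\eta\leq1/(2d^2)$.

\emph{Step 3: the law of $Y$.} The terms involving $\xi$ have mean zero on $\Omega_0$. So $\Omega_0$ contributes $\zeta T'+\zeta'\mu$ to the law of $Y$. Adding the contributions of $\{\pi=1\}$ and $\{\pi=0\}$, the law of $Y$ is
\[
\frac1NT'+\frac1d\sum_i\Prob(X_i\in\cdot\,,\ X_i\neq x_i)=\frac1NT'+M-\frac1NT=H .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(iii)]
The tuples covered by (i), with $N\geq2$ arbitrary, are dense. Let $W_1$ be the $1$-Wasserstein distance on $\M^d$, and put
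\[
\chi(\Pc):=\sup_{H\in\hull(\Pc)}\min_tW_1(H,M_t).
\]
The class $\Pc$ is exact if and only if $\chi(\Pc)=0$. It thus suffices to show that $\chi$ is upper semicontinuous.

Let $\Pc_n=(G_1^n,\dots,G_m^n)$ converge to $\Pc$, and let $H_n\in\hull(\Pc_n)$. The second moments of the $H_n$ are bounded, so a subsequence converges in $W_1$ to some $H\in\M^d$. For regular $\phi$, the map $\DB_\phi(\cdot,F)$ is weakly lower semicontinuous. By \eqref{eq:Dmulti}, it is also continuous in the $2$-Wasserstein distance. Hence
\[
\DB_\phi(H,F)\leq\lim_n\max_i\DB_\phi(G_i^n,F)=\max_i\DB_\phi(G_i,F),
\]
so $H\in\hull(\Pc)$. Along the subsequence, the distance from $H_n$ to the mixtures of $\Pc_n$ tends to $\min_tW_1(H,M_t)\leq\chi(\Pc)$. This proves upper semicontinuity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
(i) Let $H\in\hull(\Pc)$. Apply Lemma~\ref{lem:multi}(b) to all $\rho$ concentrated on a coordinate axis. For these, $C(G_i,\rho)$ does not depend on $i$. By \eqref{eq:cx}, each marginal of $H$ dominates the common marginal in convex order. Choose $t$ with $H\cx M_t$, and $Y\sim H$, $Z\sim M_t$ with $\E[Z\mid Y]=Y$. Then $\E|Z-Y|^2=\E|Z|^2-\E|Y|^2\leq0$, so $H=M_t$.

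(ii) Put $\sigma_i(w):=(w^\top\Sigma_iw)^{1/2}$. For $w\neq0$, the function $x\mapsto w\cdot(x-z)$ is balanced whenever $w\cdot(z-\mu_i)/\sigma_i(w)$ does not depend on $i$.

\emph{Step 1: good points.} Let $W_z:=\{w:w\cdot(z-\mu_i)=0\text{ for all }i\}$, a subspace of $W$. Call $z$ good if $W_z$ is a hyperplane of $W$ on which no two of the $\sigma_i^2$ are proportional.

If the nonzero form $\sigma_i^2-\lambda\sigma_j^2$ on $W$ vanishes on a hyperplane, it is a product of two linear forms. It is then degenerate, as $\dim W=d-m+1\geq3$. This leaves finitely many values of $\lambda$, and at most two hyperplanes for each. Hence all points outside a finite union of proper affine subspaces are good. Let $E$ be the complement of this union. It is open, and $G_i(E)=1$.

For good $z$, the functions $\sigma_i$ are linearly independent on $W_z$. To see this, choose $a,b\in W_z$ with $\sigma_i^2(a)\sigma_j^2(b)\neq\sigma_j^2(a)\sigma_i^2(b)$ for all $i\neq j$. This is possible because each condition excludes the zero set of a nonzero polynomial. The quadratics $s\mapsto\sigma_i^2(a+sb)$ are positive on $\R$ and pairwise non-proportional, so all their complex roots are distinct. Continuing a relation $\sum_i\lambda_i\sigma_i(a+sb)=0$ analytically around a root of the $i$th quadratic changes the sign of the $i$th term only. This forces $\lambda_i=0$.

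\emph{Step 2: separation.} Let $x,y\in E$ be distinct, and choose $z\in E$ in the open segment between them. Suppose that no balanced function separates $x$ and $y$. Then every balanced function vanishing at $z$ has gradient orthogonal to $y-x$.

The vectors $u_i:=z-\mu_i$ are linearly independent, since $\dim W_z=d-m$. Choose $u_i^*$ with $u_i^*\cdot u_j=\mathbf 1_{\{i=j\}}$. For $w_0\in W_z\setminus\{0\}$ and small $s$, the contraction principle gives a solution of
\[
w_s=w_0+s\sum_i\sigma_i(w_s)u_i^*,
\]
with $w_s\to w_0$ as $s\to0$. Since $w_s\cdot u_i=s\sigma_i(w_s)$, the affine function with gradient $w_s$ that vanishes at $z$ is balanced. Thus $w_s\cdot(y-x)=0$.

Taking $s=0$ and varying $w_0$ shows that $y-x=\sum_i\lambda_iu_i$ for some $\lambda\neq0$. Taking $s\neq0$ then gives $\sum_i\lambda_i\sigma_i(w_s)=0$. Letting $s\to0$, we find $\sum_i\lambda_i\sigma_i=0$ on $W_z$, which contradicts Step~1. Lemma~\ref{lem:cuts} completes the proof.
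\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exactVaR}]
The right $\alpha$-quantile of $f$ under $H$ is at least $v$ if and only if $H(f<v)\leq\alpha$. As $\{f<v\}$ is open, these $H$ form a weakly closed set. This set contains no mixture of the $G_i$, so it is disjoint from $\hull(\Pc)$. Balls are weakly compact, so it is also disjoint from the intersection of finitely many covering balls.
\end{proof}

\end{document}
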